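# A Short Consistency Proof for Toeplitz Based Spectral Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kostic, Lounici and Pontil estimate functions of a Markov generator by reduced rank regression on Toeplitz-weighted covariances. We give a short, self-contained proof of their consistency theorem. The error bound is one application of the Eckart–Young–Mirsky theorem, and the only probabilistic input is the mean ergodic theorem. No concentration inequality, singular value gap or regularity condition is used, and ergodicity replaces $\beta$-mixing. We also show that the printed statement needs two corrections. The hyperparameters must be tuned, and the spectral conclusion must allow an exceptional set, which is $\{0\}$ for compact operators.

## 1 Introduction

The spectrum of a Markov generator $L$ describes how the process relaxes and oscillates. To learn it from a trajectory, Kostic, Lounici and Pontil (2026), henceforth KLP, apply a Toeplitz symbol $T$ to the transfer operator and estimate $F(L)=T(e^{\Delta tL})$ by reduced rank regression (RRR). Their Theorem 5.2 assumes $\beta$-mixing and convergence of the truncated symbols. It asserts that the estimation error tends to zero in probability, that the estimated eigenvalues approach the spectrum, and that the eigenfunctions converge at simple eigenvalues.

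The proof in KLP takes its statistical step from Proposition C.7 of Kostic et al. (2025), whose analysis combines concentration inequalities across time lags. That work follows Kostic et al. (2023), who compare the empirical and population estimators using operator Bernstein inequalities and perturbation bounds for spectral projectors. The passage to eigenvalues, which KLP do not write out, requires in those papers a bound on the distortion between two norms. Other routes to the error are uniform risk bounds (Kostic et al., 2022) and, without a rank constraint, martingale concentration (Kachaiev et al., 2026). These works obtain rates, and consistency needs much less.

Our argument rests on one observation: **once the ridge parameter exceeds the covariance error, the empirically whitened embedding into $L^2$ is a contraction.** We can then compare the estimator directly with any low-rank operator, and we never need its singular vectors to converge. The same contraction shows that the estimator has the nonzero eigenvalues of a small perturbation of $QF(L)$, where $0\le Q\le I$. This gives the spectral conclusions.

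Several ingredients are known. Mollenhauer et al. (2022) apply the ergodic theorem to kernel autocovariances. The finite-rank approximation step is essentially Proposition 1 of Kostic et al. (2022). Comparison with a low-rank competitor is standard in matrix regression (Bunea et al., 2011), as is exchanging two factors to move eigenvalues between spaces (Rosasco et al., 2010). Our weak limit argument adapts the one used for projection methods by Pokrzywa (1979) and Descloux (1981); see also Bögli et al. (2020) and, for Koopman operators, Korda and Mezić (2018).

Theorem 5.2 of KLP is false if read literally, and we correct it in two ways. First, it leaves the ridge parameter, rank and dictionary size unspecified. We supply a tuning, and our condition on the rank is necessary as well as sufficient. Second, the error can vanish while every estimated eigenvalue stays away from the spectrum. We prove the spectral conclusions outside an explicit set $\Sigma$. In addition, for symbols with non-summable coefficients we restrict the growth of the truncation level; Section 4 explains when this case arises.

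Section 2 fixes notation. Sections 3 and 4 contain the proof, and Section 5 gives the counterexamples.

## 2 Operators and estimators

Let $(X_t)$ be a stationary Markov process with invariant law $\pi$, and put $x_i=X_{i\Delta t}$. Let $A=e^{\Delta tL}$ act on the space $\mathcal L_0$ of mean-zero functions in $L^2_\pi$. Spaces are complexified, inner products are linear in the first argument, and $\|\cdot\|$ on operators is the operator norm. For a symbol $T$ with coefficients $(a_j)_{j\in\mathbb Z}$, the target $F=F(L)$ on $\mathcal L_0$ is the limit of
$$
F_\ell=a_0I+\sum_{j=1}^{\ell}\big(a_jA^j+a_{-j}A^{*j}\big).
$$

**Hypothesis spaces.** Let $\mathcal H$ be a separable reproducing kernel Hilbert space with real measurable kernel $k$ and feature map $\phi$. We assume $\mathbb E\,k(x_1,x_1)<\infty$, so the centered injection $S\colon\mathcal H\to\mathcal L_0$, $Sh=h-\int h\,d\pi$, is Hilbert–Schmidt. As in KLP, there are two cases.

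- **(U)** The kernel is universal, meaning that $\mathcal H$ is dense in $L^2_\pi$.
- **(D)** $\mathcal H=\mathcal H_m$ has kernel $\sum_{p\le m}z_p(x)z_p(x')$, where $(z_p)_{p\ge1}$ is linearly independent with dense span in $L^2_\pi$. The $z_p$ are orthonormal in $\mathcal H_m$, and we regard the $\mathcal H_m$ as nested subspaces of $\ell^2(\mathbb N)$.

**The estimator.** Put $\xi_i=\phi(x_i)-\mathbb E\phi(x_i)$ and $\bar\xi=\frac1n\sum_{i\le n}\xi_i$. The lagged covariances and their empirical versions are
$$
C_j=\mathbb E\,\xi_1\otimes\xi_{1+j}=S^*A^jS,\qquad
\widehat C_j=\frac1{n-j}\sum_{i=1}^{n-j}(\xi_i-\bar\xi)\otimes(\xi_{i+j}-\bar\xi).
$$
For $\gamma>0$ write $\widehat C_\gamma=\widehat C_0+\gamma I$. The Toeplitz RRR estimator with rank $r$ and truncation level $\ell<n$ is
$$
\widehat G=\widehat C_\gamma^{-1/2}[\![\widehat C_\gamma^{-1/2}\widehat W]\!]_r,\qquad
\widehat W=a_0\widehat C_0+\sum_{j=1}^{\ell}\big(a_j\widehat C_j+a_{-j}\widehat C_j^*\big),
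$$
where $[\![\cdot]\!]_r$ is a truncated singular value decomposition. The error of an operator $G$ on $\mathcal H$ is
$$
\mathcal E(G)=\|FS-SG\|_{\rm HS}.
$$
This is the centered error used in the proof of KLP, measured in the Hilbert–Schmidt norm. All our results also hold with the operator norm in this definition. The data enter the analysis only through
$$
D=\widehat W-S^*FS,\qquad \delta=\|\widehat C_0-C_0\|_{\rm HS}+\|D\|_{\rm HS}.
$$

**The exceptional set.** The essential numerical range $W_e(F)$ consists of the limits of $\langle Fw_n,w_n\rangle$ along unit vectors $w_n$ tending weakly to zero. Define the closed set
$$
\Sigma=\{0\}\cup\{t\lambda:\ 0\le t\le1,\ \lambda\in W_e(F)\}.
$$
If $F$ is compact, then $\Sigma=\{0\}$. If $F-a_0I$ is compact, then $\Sigma$ lies in the segment from $0$ to $a_0$.

**Two classical tools.** The *Eckart–Young–Mirsky theorem* states that, for Hilbert–Schmidt $B$, the operator $[\![B]\!]_r$ is nearest to $B$ among those of rank at most $r$, in both norms. The *mean ergodic theorem* states that the averages of a stationary ergodic sequence with a finite $q$-th moment, $q\in\{1,2\}$, converge to the mean in $L^q$. It extends from scalars to separable Hilbert spaces by projecting onto finitely many coordinates.

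## 3 Deterministic analysis of the estimator

We first bound the error in terms of any competitor of the same rank.

**Proposition 3.1.** *If $\delta\le\gamma$, then $V=S\widehat C_\gamma^{-1/2}$ is a contraction, and every $G$ of rank at most $r$ satisfies*
$$
\mathcal E(\widehat G)\le 2\,\mathcal E(G)+2\sqrt\gamma\,\big(1+\|G\|_{\rm HS}\big).\tag{1}
$$

*Proof.* The operator $N=\widehat C_\gamma-S^*S$ satisfies $0\le N\le2\gamma I$. The lower bound gives $V^*V\le I$. The upper bound shows that $(I-VV^*)S=V\widehat C_\gamma^{-1/2}N$ has norm at most $2\sqrt\gamma$.

Let $B=\widehat C_\gamma^{-1/2}\widehat W$. Then $S\widehat G=V[\![B]\!]_r$ and $\|B-V^*FS\|_{\rm HS}=\|\widehat C_\gamma^{-1/2}D\|_{\rm HS}\le\sqrt\gamma$. Write
$$
FS-S\widehat G=(I-VV^*)FS+V(V^*FS-B)+V(B-[\![B]\!]_r).
$$
Splitting $FS=(FS-SG)+SG$ bounds the first term by $\mathcal E(G)+2\sqrt\gamma\|G\|_{\rm HS}$. The second term is at most $\sqrt\gamma$. Since $V^*SG$ has rank at most $r$, the third is at most $\|B-V^*SG\|_{\rm HS}\le\sqrt\gamma+\mathcal E(G)$. ∎

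Next we move the eigenvalue problem to a space on which $F$ acts.

**Proposition 3.2.** *If $\delta\le\gamma$, there are an operator $0\le Q\le I$ on $\mathcal L_0$ and a finite-rank operator $\widehat F$ on $\mathcal L_0\oplus\mathcal H$ such that*
$$
\|(F-QF)S\|\le\mathcal E(\widehat G)+\sqrt\gamma,\qquad
\|\widehat F-(QF\oplus0)\|\le(2+\|F\|)\sqrt{\delta/\gamma}.\tag{2}
$$
*The operators $\widehat G$ and $\widehat F$ have the same nonzero eigenvalues, with algebraic multiplicities. For such an eigenvalue, an eigenvector $h$ of $\widehat G$ gives the eigenvector $(Sh,\sqrt\delta\,h)$ of $\widehat F$.*

*Proof.* Write $[\![B]\!]_r=\Pi B$ with $\Pi$ a finite-rank orthogonal projector. Put $M=\widehat C_\gamma^{-1/2}\Pi\widehat C_\gamma^{-1/2}$ and $Q=SMS^*=V\Pi V^*$. Then $0\le Q\le I$, $\|SM\|\le\gamma^{-1/2}$ and $\|M\|\le\gamma^{-1}$. From $\widehat G=M(S^*FS+D)$ we get $S\widehat G=QFS+SMD$, which gives the first bound.

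Define $Uh=(Sh,\sqrt\delta\,h)$ and $R(f,h)=M(S^*Ff+Dh/\sqrt\delta)$, reading $D/\sqrt\delta$ as $0$ if $\delta=0$. Then $RU=\widehat G$, and we set
$$
\widehat F=UR=\begin{pmatrix}QF&SMD/\sqrt\delta\\ \sqrt\delta\,MS^*F&MD\end{pmatrix}.
$$
The second bound follows entry by entry. The remaining claims hold for any pair of products $RU$ and $UR$. ∎

## 4 Statistical consistency

We say that a sequence tends to infinity *slowly enough* if it does so while staying below a suitable deterministic divergent sequence. That bound may depend on the model and on the sequences already chosen.

**Theorem 4.1 (Consistency).** *In case (U) or (D), assume that*

*i) the sequence $(x_i)$ is ergodic;*

*ii) $F_\ell\to F$ strongly.*

*Let $\ell_n\to\infty$ with $\ell_n<n$, arbitrarily if $\sum_j|a_j|<\infty$ and slowly enough otherwise. Let $1/\gamma_n$, and then $m_n$ in case (D), tend to infinity slowly enough. Let $r_n$ be any ranks for which*
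$$
\inf\{\mathcal E(G):\operatorname{rank}G\le r_n\}\to0.\tag{3}
$$
*Then the following limits hold in probability.*

*a) $\mathcal E(\widehat G)\to0$.*

*b) The eigenvalues $\widehat\nu_i$ of $\widehat G$ satisfy $\max_i\operatorname{dist}(\widehat\nu_i,\operatorname{Sp}(F)\cup\Sigma)\to0$.*

*c) Let $(\widehat\nu,\widehat h)$ be eigenpairs of $\widehat G$ with $\widehat\nu\to\nu\notin\Sigma$. If $\nu$ is a simple eigenvalue of $F$ with unit eigenfunction $f$, then $S\widehat h/\|S\widehat h\|\to f$ up to unimodular factors.*

*Condition (3) is necessary for a). It holds for every $r_n\to\infty$ in case (U), and also in case (D) if $\sum_p\|FSz_p\|^2<\infty$.*

*Proof.* **Step 1: covariances.** Fix $\mathcal H$, and put $\kappa=\mathbb E\|\xi_1\|^2$ and $\varepsilon_{j,n}=\mathbb E\|\widehat C_j-C_j\|_{\rm HS}$. By Cauchy–Schwarz and $\mathbb E\|\bar\xi\|^2\le\kappa$,
$$
\varepsilon_{j,n}\le\mathbb E\Big\|\frac1{n-j}\sum_{i=1}^{n-j}\xi_i\otimes\xi_{i+j}-C_j\Big\|_{\rm HS}+3\big(\kappa\,\mathbb E\|\bar\xi\|^2\big)^{1/2}.\tag{4}
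$$
Thus $\varepsilon_{j,n}\le5\kappa$, and $\varepsilon_{j,n}\to0$ for fixed $j$ by the mean ergodic theorem. Moreover,
$$
\mathbb E\delta\le\varepsilon_{0,n}+\sum_{|j|\le\ell}|a_j|\,\varepsilon_{|j|,n}+\|S\|\,\|(F_\ell-F)S\|_{\rm HS}.\tag{5}
$$
The last term tends to zero by ii), since $S$ is Hilbert–Schmidt. If $\sum|a_j|<\infty$, the sum tends to zero by dominated convergence. Otherwise it does so for each fixed $\ell$, and hence for $\ell_n$ growing slowly enough.

In case (D), $\delta$ and $\varepsilon_{j,n}$ are nondecreasing in $m$. A diagonal choice therefore gives $\mathbb E\delta\to0$ uniformly over $m\le\bar m_n$, for some $\bar m_n\to\infty$. In either case, take $\gamma_n\to0$ with $\mathbb E\delta=o(\gamma_n)$.

Every subsequence now has a further subsequence along which $\delta/\gamma\to0$ almost surely. It thus suffices to prove a)–c) along a sample path on which $\delta/\gamma\to0$.

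**Step 2: the error.** In case (U), given $\varepsilon>0$, choose $G$ of least rank with $\mathcal E(G)<\varepsilon$. By (3) its rank is eventually at most $r_n$, so (1) gives $\limsup\mathcal E(\widehat G)\le2\varepsilon$. In case (D), for each $m$ and $r\le m$ choose $G_{m,r}$ of rank at most $r$ with error within $1/m$ of the infimum. Let $m_n$ grow so slowly that $\sqrt{\gamma_n}\max_r\|G_{m_n,r}\|_{\rm HS}\to0$, and apply (1). This proves a).

Condition (3) is necessary because $\widehat G$ has rank at most $r_n$. For the last assertion of the theorem, in case (U) let $(z_p)$ be an orthonormal basis of $\mathcal H$. In both cases $\sum_p\|FSz_p\|^2<\infty$, so we can choose $P$ with a small tail over $p>P$. Set $Gz_p=0$ for $p>P$. For $p\le P$, use density to choose $Gz_p$ with $SGz_p$ close to $FSz_p$. This gives a fixed finite-rank operator with arbitrarily small error.

**Step 3: the spectrum.** Extend $F$, $Q_n$ and $\widehat F_n$ by zero to $\mathcal L_0\oplus\mathcal H$, or to $\mathcal L_0\oplus\ell^2(\mathbb N)$ in case (D). This does not change $\Sigma$. By (2), a) and density,
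$$
\|\widehat F_n-Q_nF\|\to0,\qquad \widehat F_n\to F\ \text{strongly}.
$$

*Claim. If $\nu_n\to\nu\notin\Sigma$, the vectors $v_n$ are bounded, and $(\widehat F_n-\nu_n)v_n$ converges, then $(v_n)$ has a convergent subsequence.*

Pass to a subsequence with weak limit $v$, and put $w_n=v_n-v$. Since $\widehat F_nv$ converges, $Q_nFw_n=\nu w_n+y+o(1)$ for some fixed vector $y$. If $w_n\not\to0$, we may assume that $\|w_n\|^2\to t>0$ and $\langle Fw_n,w_n\rangle\to t\lambda$ with $\lambda\in\Sigma$. Since $Q_n^2\le Q_n$,
$$
\|Q_nFw_n\|^2\le\langle Fw_n,Q_nFw_n\rangle,
\qquad\text{and in the limit}\qquad
t|\nu|^2+\|y\|^2\le t\,\bar\nu\lambda .
$$
In particular $\bar\nu\lambda$ is real, and $\lambda=c\nu$ with $c\ge1$. This puts $\nu$ in $\Sigma$, a contradiction. The claim is proved.

The eigenvalues of $\widehat G$ are bounded by (2). Suppose that some of them tend to $\nu\notin\Sigma$ along a subsequence, and apply the claim to the normalized eigenvectors $(S\widehat h,\sqrt\delta\,\widehat h)$ of $\widehat F_n$. A further subsequence converges to a unit eigenvector of $F\oplus0$ for $\nu$. It has the form $(f,0)$ because $\nu\ne0$. Hence $\nu\in\operatorname{Sp}(F)$ and $S\widehat h/\|S\widehat h\|\to f$, which proves b). If $\nu$ is simple, then $f$ is unique up to a unimodular factor, which proves c). ∎

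**Comparison with the hypotheses of KLP.** A stationary $\beta$-mixing sequence is ergodic, and their spectral set hypothesis gives $\|F_\ell-F\|\to0$. So their assumptions imply i) and ii).

Suppose their truncated symbols converge on the whole neighborhood of the spectral set, which contains $1$. Then $a_jz^j+a_{-j}\bar z^j\to0$ on an arc of some circle $|z|=\rho>1$. By the Cantor–Lebesgue theorem, a trigonometric series whose terms tend to zero on an arc has coefficients tending to zero. Hence $\rho^{|j|}a_j\to0$, and every $\ell_n$ they allow is covered. The restriction on $\ell_n$ matters only when convergence is assumed on the spectral set alone and the coefficients are not summable.

The proof of the consistency theorem is complete, and we add two complements. The first shows that the estimated eigenvalues can be labeled so as to converge individually.

**Corollary 4.2.** *In Theorem 4.1, let $\nu\notin\Sigma$ be an isolated eigenvalue of $F$ of finite algebraic multiplicity $d$. Each sufficiently small disc centered at $\nu$ contains exactly $d$ eigenvalues of $\widehat G$, counted with multiplicity, with probability tending to one.*

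*Proof.* Take a closed disc avoiding $\Sigma$ and the rest of the spectrum. By the claim, for large $n$ the operators $\widehat F_n-z$ are uniformly bounded below on its boundary. They are invertible there because $\widehat F_n$ has finite rank. The resolvents, and so the Riesz projectors, converge strongly, which gives at least $d$ eigenvalues.

If there were $d+1$ infinitely often, Schur triangularization would give orthonormal $v_n^1,\dots,v_n^{d+1}$ with $(\widehat F_n-\widehat\nu_n^i)v_n^i\in\operatorname{span}(v_n^1,\dots,v_n^{i-1})$ and $\widehat\nu_n^i\to\nu$. Applying the claim successively yields $d+1$ orthonormal generalized eigenvectors of $F$ for $\nu$, which is impossible. ∎

The second makes the tuning explicit in terms of the sequences $s,\tau\to\infty$ of KLP. These satisfy $n-\ell>2s\tau$ and $(s-1)\beta(\tau-1)\to0$, where $\beta$ is the mixing coefficient of $(x_i)$.

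**Proposition 4.3.** *Under these conditions, for a bounded universal kernel, Theorem 4.1 holds for all $\ell_n\to\infty$ and $\gamma_n\to0$ with*
$$
s^{-1/2}\Big(1+\sum_{|j|\le\ell}|a_j|\Big)+\|F_\ell-F\|=o(\gamma).
$$

*Proof.* By (5), it suffices to show that $\varepsilon_{j,n}=O(s^{-1/2})$ uniformly in $j\le\ell$. Scale so that $\|\xi_i\|\le1$, and put $Y_i=\xi_i\otimes\xi_{i+j}$. The covariance $\mathbb E\langle Y_i,Y_{i+d}\rangle-\|C_j\|_{\rm HS}^2$ is always at most $1$. For $d\ge2\tau$ it is at most $2\beta(\tau)$. To see this, replace $Y_i$ by an independent copy if $j<\tau$, and replace the centered vector $\xi_i$ by an independent copy if $j\ge\tau$.

The average in (4) therefore has mean square error at most $4\tau/(n-j)+2\beta(\tau)=O(1/s)$. In the same way, $\mathbb E\|\bar\xi\|^2=O(1/s)$. ∎

## 5 Counterexamples to the uncorrected statement

Finite sections of the bilateral shift are a classical source of spurious eigenvalues. We realize the shift within the hypotheses of KLP.

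**The process.** Let $X$ be Brownian motion with drift $-1$, reflected at zero. Its invariant density is $2e^{-2x}$, and $Lf=\frac12f''-f'$ with $f'(0)=0$. Two copies driven by the same noise coalesce once the upper one hits zero, so $X$ is $\beta$-mixing.

The substitution $f=e^xg$ turns $L$ into $\frac12(g''-g)$ with $g'(0)=-g(0)$. This operator has the eigenfunction $e^{-x}$. On its orthogonal complement, the real generalized eigenfunctions $\omega\cos\omega x-\sin\omega x$ identify it with multiplication by $-(1+\omega^2)/2$ on $L^2(0,\infty)$ (Titchmarsh, 1962, Chapter IV).

Take $\Delta t=2$ and $u=e^{-\omega^2}$. Then $A$ becomes multiplication by $u/e$ on $L^2(0,1)$, through a unitary map preserving real functions. Choose the entire symbol $T(z)=\exp(2\pi\mathrm i\,ez)$, and let $f_p\in\mathcal L_0$ correspond to $e^{2\pi\mathrm ipu}$ for $p\in\mathbb Z$. Then $Ff_p=f_{p+1}$ and $\bar f_p=f_{-p}$, and the spectrum of $F$ is the unit circle.

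**Example 5.1 (Vanishing error with spurious eigenvalues).** Take the real kernel
$$
k(x,x')=1+\sum_{p\in\mathbb Z}4^{-|p|}f_p(x)\overline{f_p(x')},
$$
setting all $f_p$ to zero on the null set where the diagonal series diverges. Its diagonal is integrable. The functions $1$ and $h_p=2^{-|p|}f_p$ form an orthonormal basis of $\mathcal H$, so (U) holds.

The operator $B_\gamma=(C_0+\gamma I)^{-1/2}S^*FS$ annihilates constants and sends $h_p$ to $\sigma_ph_{p+1}$, where
$$
\sigma_p^{-2}=4^{|p|}+\gamma\,4^{|p|+|p+1|}.
$$
The $\sigma_p$ decrease strictly to zero along $p=0,-1,1,-2,2,\dots$. So for every $r\le\infty$, the operator $G_\gamma^r=(C_0+\gamma I)^{-1/2}[\![B_\gamma]\!]_r$ is a weighted shift with weights tending to zero. Its spectral radius is zero.

Suppose that $\delta\to0$, $\gamma_n\to\gamma>0$ and $r_n\to r\le\infty$. Then $\widehat G\to G_\gamma^r$ in norm, because $B_\gamma$ is compact with distinct nonzero singular values. The spectral radius is upper semicontinuous. By taking subsequences, that of $\widehat G$ therefore tends to zero in probability, uniformly over all $r$ and all $\gamma\in[\gamma_0,1]$, for each $\gamma_0>0$.

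Consequently, if $\gamma_n\to0$ slowly enough, then for every $r_n\to\infty$,
$$
\mathcal E(\widehat G)\to0\qquad\text{while}\qquad\min_i\operatorname{dist}\big(\widehat\nu_i,\operatorname{Sp}(F)\big)\to1
$$
in probability. Thus $\Sigma$ cannot be removed from Theorem 4.1 b).

**Example 5.2 (Untuned hyperparameters).** With the same kernel and a fixed rank $r$, the error is at least the $(r+1)$-th singular value of $FS$, which is positive. With $r_n\to\infty$ and $\gamma$ fixed, it tends to $\gamma\|(SS^*+\gamma I)^{-1}FS\|_{\rm HS}>0$.

For case (D), take the orthonormal dictionary $1,f_0,\sqrt2\operatorname{Re}f_1,\sqrt2\operatorname{Im}f_1,\dots$ with $m\ge2$. If $p$ is the largest index with $f_p\in\mathcal H_m$, then $Ff_p$ has distance at least $1/\sqrt2$ from $\mathcal H_m$. Every $G$ then has error at least $1/\sqrt2$, so the basis property alone does not imply (3).

## 6 Discussion

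Consistency of the Toeplitz RRR estimator reduces to the ergodic theorem and the contraction property of $S\widehat C_\gamma^{-1/2}$. Since only ergodicity is used, the theorem also covers deterministic flows whose time-$\Delta t$ map is ergodic. Such flows are not $\beta$-mixing unless their invariant law is trivial, because the past determines the future.

The argument does not recover the sharp rates of Kostic et al. (2023, 2025). We also have not determined the fastest admissible growth of $\ell_n$ for non-summable symbols, for which Proposition 4.3 gives only a sufficient condition.
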